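# Clustering Motion by Strips and Flats

Claude

*Autonomous unpublished manuscript*

> *There was no "One, two, three, and away," but they began running when they liked, and left off when they liked.*
>
> Alice's Adventures in Wonderland, *Lewis Carroll*

**Abstract.** Points moving along polynomial trajectories can be split in advance into $k^{O(1)}$ clusters that are always competitive with the best cover by $k$ balls. We ask what happens when the balls are replaced by strips or, more generally, by cylinders around flats. No bound in terms of $k$ alone is possible. If the trajectories have integer coefficients bounded by $\Delta\ge k$, we show that $2^{O(\sqrt{\log k\log\Delta})}$ static clusters suffice. For $k\ge\log\Delta$ this is optimal up to the constant in the exponent, already for linear motion in the plane, and such a clustering of $n$ points can be computed in $O(n\sqrt{\log\Delta})$ time.

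For small $k$ the answer depends on the dimension of the flats. It is $(\log\Delta)^{\Theta(k)}$ for planes and higher-dimensional flats, while for lines $k^{O(k)}\log^{O(1)}\Delta$ clusters suffice.

## 1. Introduction

A good clustering of moving points usually stops being good a moment later. One can keep repairing it, or one can use more clusters and look for a partition that never needs repair. We study the second approach for clusters that are long and thin.

**Projective Clustering.** Fix $0\le j<d$. The *radius* $\mathrm r(X)$ of a finite set $X\subseteq\mathbb R^d$ is the smallest $r$ such that $X$ lies within distance $r$ of some $j$-dimensional flat. Let $r_{\rm opt}(X,k)$ be the smallest $r$ such that $X$ is a union of $k$ sets of radius at most $r$. For $j=0$ this is $k$-center clustering, and for $j=1$, $d=2$ it is the problem of covering points by $k$ strips.

**Static Clustering.** Let $P$ be a set of $n$ moving points in $\mathbb R^d$, whose coordinates are polynomials in $t$ of degree at most $\mu$. We write $P[t]$ for their positions at time $t$. Following Har-Peled [H1], a partition of $P$ into at most $m$ sets is a *$(c,m,k)$-static clustering* if each of its sets $U$ satisfies
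$$\mathrm r(U[t])\le c\cdot r_{\rm opt}(P[t],k)\qquad\text{for all }t\in\mathbb R .$$
For $j=0$, he proved that $k^{\mu+1}$ clusters are sufficient for a constant $c$, and necessary. The same paper gives an algorithm for covering stationary points by strips. To our knowledge, it has not been asked whether moving points have a small static clustering by strips.

The closest earlier results concern coresets. For a single strip, moving points have small coresets [AHV]. Stationary points have coresets of size independent of $n$ for $k$ lines [APV], but not for two planes in $\mathbb R^3$ [H2]. Edwards and Varadarajan [EV] avoided this obstacle by assuming integer coordinates bounded by $\Delta$, and obtained size polylogarithmic in $\Delta$ for fixed $k$; see also [TWZ⁺]. These bounds are at least exponential in $k$.

**Our Results.** Call $P$ *$\Delta$-bounded* if the coefficients of its trajectories are integers in $[-\Delta,\Delta]$. Fix $d>j\ge1$, $\mu\ge1$, and $c>0$. Let $m_j(k,\Delta)$ be the least $m$ such that every $\Delta$-bounded set has a $(c,m,k)$-static clustering. For any fixed $0<\gamma<1/2$ and large $\Delta$, we prove the following.

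| Flats | Range of $k$ | $\log m_j(k,\Delta)$ |
|---|---|---|
| $j\ge1$ | $(\log\Delta)^{1/2+\gamma}\le k\le\Delta$ | $\Theta(\sqrt{\log k\log\Delta})$ |
| $j\ge2$ | $3\le k\le(\log\Delta)^{1/2-\gamma}$ | $\Theta(k\log\log\Delta)$ |
| $j=1$ | $2\le k\le\sqrt{\log\Delta}$ | $\Omega(k+\log\log\Delta)$ and $O(k\log k+\log\log\Delta)$ |

In particular, no polynomial in $k$ and $\log\Delta$ is enough, even for strips. On the other hand, if $\Delta=n^{O(1)}$ and $k=n^{o(1)}$, then $n^{o(1)}$ clusters suffice.

Section 2 collects the basic tools. In Section 3 we prove the first two upper bounds. The first has no exponential dependence on $k$, and it also applies to sums of distances. Its proof passes to heavy subsets of much smaller volume for as long as possible, in the spirit of the two-ends reduction of Wolff [W] and of outlier removal [DV]. The second adapts the distance rings of [EV].

In Section 4 we show that for lines the exponent of $\log\Delta$ does not depend on $k$. This is the most delicate of our arguments. Section 5 contains the lower bounds, all of which use only linear motion. The algorithm is in Section 6, and the remaining gaps are listed in Section 7.

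## 2. Domination and Frames

We identify a moving point with its vector of coefficients in $\mathbb R^D$, where $D=d(\mu+1)$. For each $t$, the map $p\mapsto p[t]$ is linear. Hidden constants depend on $d$ and $\mu$, and on $c$ and $\gamma$ where these appear. Logarithms are to base 2, and we assume $k\ge2$, $\Delta\ge4$, and $0<\varepsilon\le1$. A $\Delta$-bounded set has $n=\Delta^{O(1)}$ points.

We use the standard fact that $s$ polynomials of degree at most two in $D$ variables realize $O(s^D)$ sign patterns in $\{-,0,+\}^s$ [M, Section 6.2].

**Definition 2.1.** Let $\omega(U,\xi)=\max_{x,y\in U}\langle\xi,x-y\rangle$. A set $V$ *$\rho$-dominates* $U$ if $\omega(U,\xi)\le\rho\,\omega(V,\xi)$ for every $\xi$. Equivalently, $U-U\subseteq\rho\operatorname{conv}(V-V)$.

**Lemma 2.2.** *If $V$ $\rho$-dominates $U$, then for all $t$ we have $\operatorname{diam}U[t]\le\rho\operatorname{diam}V[t]$ and $\mathrm r(U[t])\le2\rho\,\mathrm r(V[t])$.*

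*Proof.* Linear maps preserve domination, which gives the first claim. Suppose that $V[t]$ is within distance $r$ of a translate of a linear subspace $E$. Then $\operatorname{conv}(V[t]-V[t])$ is within distance $2r$ of $E$. Hence $U[t]$ is within distance $2\rho r$ of $u[t]+E$, for any $u\in U$. □

The next lemma is a variant of [EV, Lemma 1].

**Lemma 2.3.** *Let $q_0,\dots,q_D,x\in\mathbb R^D$, and put $F_a=\operatorname{aff}(q_0,\dots,q_a)$ and $h_a=\operatorname{dist}(q_a,F_{a-1})$. Suppose that for $a=1,\dots,D$, the points $q_{a+1},\dots,q_D,x$ are within distance $2h_a$ of $F_{a-1}$. Then $x=q_0+\sum_a\alpha_a(q_a-q_0)$ with $\sum_a|\alpha_a|\le3^D$, where the sum is over the initial run of indices with $h_a>0$.*

*Proof.* Let $1,\dots,e$ be this run. Either $e=D$ or $h_{e+1}=0$, so $x\in F_e$, and the coefficients $\alpha_1,\dots,\alpha_e$ exist. Taking the inner product with the unit normal to $F_{a-1}$ inside $F_a$ gives $|\alpha_a|\le2(1+\sum_{b>a}|\alpha_b|)$. Thus $1+\sum_{b\ge a}|\alpha_b|$ at most triples when $a$ decreases by one. □

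Let $U$ be a finite set of affine dimension $e$. Pick any $q_0\in U$, and for $a=1,\dots,e$ let $q_a$ be a point of $U$ furthest from $F_{a-1}$. We call $\{q_0,\dots,q_e\}$ a *frame* of $U$. By Lemma 2.3,
$$U\subseteq\operatorname{box}(U)=\Big\{q_0+\sum_{a=1}^e\alpha_a(q_a-q_0)\ :\ |\alpha_a|\le3^D\Big\}.$$
The frame $O(1)$-dominates $\operatorname{box}(U)$. We call the $\alpha_a$ *frame coordinates*. Frames are defined in the same way in any fixed dimension.

**Lemma 2.4.** *For $0<\delta\le1$, a finite set $U$ can be cut into $O(\delta^{-D})$ pieces, each $\delta$-dominated by the frame of $U$.*

*Proof.* Use a grid of side $\delta/D$ in frame coordinates. □

## 3. Static Clustering by Flats

**Definition 3.1.** A finite set $U$ is *$(R,k)$-stable* if each of its subsets with at least $|U|/k$ points $R$-dominates $U$.

**Lemma 3.2.** *Let $R\ge D^2$ and $H=1+\log\Delta/\log R$. Every $\Delta$-bounded set can be partitioned into $k^{O(H)}\log\Delta$ sets that are $(R,k)$-stable.*

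*Proof.* Let $\operatorname{vol}U$ be the volume of $\operatorname{conv}U$ inside its affine hull. If $U$ is $\Delta$-bounded and has dimension $e\ge1$, then $1/e!\le\operatorname{vol}U\le\Delta^{O(1)}$. The lower bound holds because a nonzero Gram determinant of integer vectors is at least one.

Suppose that $V\subseteq U$ also has dimension $e$, and does not $R$-dominate $U$. Then $\omega(V,\xi)<\omega(U,\xi)/R$ for some unit vector $\xi$ parallel to $\operatorname{aff}U$. Let $A$ be the largest $(e-1)$-volume of a section of $\operatorname{conv}U$ orthogonal to $\xi$. We have $\operatorname{vol}V\le A\,\omega(V,\xi)$, while two cones over that section show that $\operatorname{vol}U\ge A\,\omega(U,\xi)/e$. Therefore
$$\operatorname{vol}V\le(D/R)\operatorname{vol}U\le R^{-1/2}\operatorname{vol}U .$$

Start with the whole set. While the current set is not stable, replace it by a subset that violates Definition 3.1. Each step keeps at least a $1/k$ fraction of the points, and it either lowers the dimension or divides the volume by at least $\sqrt R$. After $O(H)$ steps we reach a stable set with a $k^{-O(H)}$ fraction of the points. Remove it and repeat. Since $\log n=O(\log\Delta)$, the bound follows. □

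**Theorem 3.3.** *For $k\le\Delta$, every $\Delta$-bounded set $P$ has an $(\varepsilon,m,k)$-static clustering with*
$$m=\varepsilon^{-D}\,2^{O(\sqrt{\log k\log\Delta})}.$$
*The same partition works for all $j$.*

*Proof.* Let $R=D^2\,2^{\sqrt{\log k\log\Delta}}$. Partition $P$ into $(R,2k)$-stable sets, and cut each of them by Lemma 2.4 with $\delta=\varepsilon/(2R)$. There are $k^{O(H)}\log\Delta\cdot(R/\varepsilon)^D$ pieces. This is within the stated bound, since $H\log k\le2\sqrt{\log k\log\Delta}$.

Consider a time $t$ and one of the stable sets $U$. Some cluster of the optimal solution at time $t$ contains a subset $V\subseteq U$ with $|V|\ge|U|/k$. This subset $R$-dominates $U$, so it $(\varepsilon/2)$-dominates every piece of $U$. By Lemma 2.2, every piece has radius at most $\varepsilon\,\mathrm r(V[t])\le\varepsilon\,r_{\rm opt}(P[t],k)$. □

**Remark 3.4.** The same partition is competitive for the $k$-median and $k$-means versions of the problem. Take any $k$ flats at time $t$, and let $\delta_p$ be the distance from $p[t]$ to their union. Let $\rho$ be a median of $\delta_p$ over a stable set $U$. One of the flats is within distance $\rho$ of at least $|U|/(2k)$ points of $U$, so all pieces of $U$ have radius at most $\varepsilon\rho$. For any $z\ge1$, the sum of $z$th powers of distances from these pieces to their own flats is therefore at most $|U|(\varepsilon\rho)^z\le2\varepsilon^z\sum_{p\in U}\delta_p^z$.

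For small $k$, the rings of Edwards and Varadarajan lead to a better bound.

**Theorem 3.5.** *Every $\Delta$-bounded set $P$ has an $(\varepsilon,m,k)$-static clustering with $m=\varepsilon^{-D}(k\log\Delta)^{O(k)}$.*

*Proof.* We build a tree of nonempty subsets, of depth $kD+1$, with $P$ at the root. Each internal node picks one of its points as a pivot. Consider all flats $F$ spanned by at most $D$ of the pivots of the node and its ancestors. Two points of the node go to the same child if they agree on $\lfloor\log\operatorname{dist}(\cdot,F)\rfloor$ for every such $F$, where the value $-\infty$ is allowed.

A nonzero distance of this kind is a ratio of volumes of integer parallelepipeds, so it lies between $\Delta^{-O(1)}$ and $\Delta^{O(1)}$. The child of a point is thus determined by the signs of $O(k^D\log\Delta)$ quadratic polynomials. Hence a node has $(k\log\Delta)^{O(1)}$ children, and there are $(k\log\Delta)^{O(k)}$ leaves.

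Fix a leaf $U$ and a time $t$. Among the $kD+1$ pivots above $U$, counted with repetition, some $D+1$ belong to the same optimal cluster $V$. Call them $q_0,\dots,q_D$, from the top down. The points $q_a,\dots,q_D$ and all points of $U$ lie in one child of the node of $q_{a-1}$. So Lemma 2.3 applies to every $x\in U$, and $V$ $(2\cdot3^D)$-dominates $U$. Cutting each leaf by Lemma 2.4 with $\delta=\varepsilon/(4\cdot3^D)$, and applying Lemma 2.2, completes the proof. □

## 4. Static Clustering by Lines

In this section $j=1$. The proof of Theorem 3.5 searches through all $O(\log\Delta)$ scales at every level of the tree. For lines, we arrange that each search starts from the range of scales left by the previous one, so the costs of the searches telescope.

Let $A(x,y,z)=\|(y-x)\wedge(z-x)\|^2$. For $x\ne y$, the squared distance from $z$ to the line $xy$ is $A(x,y,z)/\|x-y\|^2$.

**Lemma 4.1.** (i) *If $x,y,z$ are within distance $\rho$ of a line, then $A(x,y,z)\le16\rho^2\operatorname{diam}^2\{x,y,z\}$.*

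(ii) *If $X$ is finite and $\operatorname{diam}X>0$, then, with maxima over $x,y,z\in X$,*
$$\mathrm r(X)^2\le\frac{\max A(x,y,z)}{\operatorname{diam}^2X}\le16\max\mathrm r(\{x,y,z\})^2\le16\,\mathrm r(X)^2 .$$

*Proof.* Write $y-x=\alpha e+u$ and $z-x=\beta e+v$, where $e$ is the unit direction of the line, and $u,v\perp e$ have length at most $2\rho$. The wedge product equals $(y-x)\wedge v+\beta\,u\wedge e$, which gives (i). The first inequality of (ii) follows by taking the line through a diametral pair. The second follows from (i), and the third is trivial. □

We need two facts about polynomials of degree at most $\nu=4\mu$. If such a polynomial $g$ has no complex root at distance less than $\rho>0$ from $t$, then factoring it shows that
$$|g(s)|\le(1+|s-t|/\rho)^\nu\,|g(t)| .\tag{1}$$
For a finite nonempty set $S\subseteq\mathbb R$, define
$$g^S(t)=\max\{|g(s)|\ :\ s\in\mathbb R,\ |s-t|\le\operatorname{dist}(t,S)\}.$$
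For a finite set $I\subseteq P\times\mathbb R$, let $U(I)$ and $T(I)$ be the sets of points and of times that occur in it. The *cost* of passing to a nonempty subset $I'$ is $\log(|I|/|I'|)$.

**Lemma 4.2.** *Let $g_p$, for $p\in U(I)$, be polynomials of degree at most $\nu$, and let $W>0$ on $T(I)$. Suppose that $|g_p(t)|\le2^\beta W(t)$ on $U(I)\times T(I)$, where $\beta\ge1$. Given $S$, there are a set $S'\supseteq S$ with $O(1)$ new elements, a subset $I'\subseteq I$, and a number $1\le\beta'\le\beta$ such that:*

(i) *$|g_p(t)|\le2^{\beta'}W(t)$ on $U(I')\times T(I')$;*

(ii) *the cost of $I'$ is at most $\log|S'|+O(1+\log(\beta/\beta'))$;*

(iii) *either $\beta'=O(1)$, or $g_p^{S'}(t)>11^\nu W(t)$ on all of $U(I')\times T(I')$.*

*Proof.* Take a frame of $\{g_p\}\subseteq\mathbb R^{\nu+1}$. Form $S'$ by adding to $S$ the real parts of the roots of its nonzero members. By (1), every member $g$ of the frame satisfies $g^{S'}\le2^\nu|g|$. Each $g_p$ is a linear combination of these members with bounded coefficients, so $g_p^{S'}(t)=O(2^\beta W(t))$.

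At cost at most $\log|S'|$, we may assume that all times have the same nearest element $s\in S'$. Let $X_i(p)$ be the absolute value of the coefficient of $(t-s)^i$ in $g_p$, and let $Y_i(t)=|t-s|^i/W(t)$, with $0^0=1$. By scaling and the equivalence of norms on polynomials of degree at most $\nu$,
$$|g_p(t)|/W(t)\le g_p^{S'}(t)/W(t)=\Theta\big(\max_iX_i(p)Y_i(t)\big).\tag{2}$$
Let $X_i^*$ and $Y_i^*$ be the maxima over the current points and times, and let $B=\max_iX_i^*Y_i^*$. Initially $B=O(2^\beta)$.

While $B$ exceeds a large constant $B_0$, perform the following step. Classify each pair $(p,t)$ by asking, for every $i$, whether $X_i(p)\ge B^{-1/3}X_i^*$ and whether $Y_i(t)\ge B^{-1/3}Y_i^*$. Keep the largest class, at cost $O(1)$.

Suppose that both answers are positive for some $i$ with $X_i^*Y_i^*\ge B^{5/6}$. Then $X_i(p)Y_i(t)\ge B_0^{1/6}$ for every remaining point and every remaining time. By (2), the second alternative of (iii) holds, and we stop. Otherwise the new value of $B$ is at most $B^{5/6}$, and we continue.

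Let $\beta'\ge1$ be the least number satisfying (i) for the final set. If the process ends with $B\le B_0$, then $\beta'=O(1)$ by (2). If it performs $N\ge1$ steps, then applying (2) just before the last step gives $\beta'=O(\log B)=O((5/6)^N\beta)$. This proves (ii). □

In the second alternative of (iii), $|g_p(t)|\le W(t)$ is possible only when $t$ is very close to a root of $g_p$. The next lemma shows that such coincidences use up the roots.

**Lemma 4.3.** *Let $g$ have degree at most $\nu$, and let $W$ be a rational function with at most $2\nu$ complex zeros and poles, counted with multiplicity. Let $W$ be positive at the times $\tau_1,\dots,\tau_m$. Suppose that each $S_i$ contains $\tau_1,\dots,\tau_{i-1}$ and the real parts of the zeros and poles of $W$, and that*
$$|g(\tau_i)|\le W(\tau_i),\qquad g^{S_i}(\tau_i)>11^\nu W(\tau_i)\qquad(i=1,\dots,m).$$
*Then $m\le\nu$.*

*Proof.* Let $\lambda_i=\operatorname{dist}(\tau_i,S_i)$, and let $\rho_i$ be the distance from $\tau_i$ to the nearest root of $g$. The hypotheses give $g\not\equiv0$ and $\lambda_i>0$, and by (1) they give $\rho_i<\lambda_i/10$.

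Take $i<l$, and put $\delta=|\tau_i-\tau_l|\ge\lambda_l$. Then $\rho_l<\delta/10$. We claim that $\rho_i<\delta/2$.

If not, then $\delta\le2\rho_i<\lambda_i/5$. The zeros and poles of $W$ are at distance at least $\lambda_i$ from $\tau_i$, so $W(\tau_i)\le(5/4)^{2\nu}W(\tau_l)$. Moreover, every $s$ with $|s-\tau_l|\le\lambda_l$ satisfies $|s-\tau_i|\le2\delta\le4\rho_i$. By (1),
$$g^{S_l}(\tau_l)\le5^\nu|g(\tau_i)|\le5^\nu(5/4)^{2\nu}W(\tau_l)<11^\nu W(\tau_l),$$
a contradiction.

Thus the closed disks of radius $\rho_i$ around the $\tau_i$ are disjoint, and each contains a root of $g$. □

**Lemma 4.4.** *Let $\psi$ be a rational function whose numerator and denominator have degrees at most $4\mu$ and $2\mu$. Let $I\subseteq P\times\mathbb R$ be finite and nonempty, and suppose that every $t\in T(I)$ satisfies*
$$\psi(t)>0,\qquad r_{\rm opt}(P[t],k)^2\le\psi(t),\qquad\mathrm r(P[t])^2\le\Delta^{O(1)}\psi(t).$$
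*Then there is a subset $I'\subseteq I$ of cost $O(k\log k+\log\log\Delta)$ such that $\mathrm r(U(I')[t])^2=O(\psi(t))$ for all $t\in T(I')$.*

*Proof.* For each $t\in T(I)$, fix optimal lines $\ell_1(t),\dots,\ell_k(t)$ for $P[t]$. Say that the index $a$ *serves* $p$ at time $t$ if $p[t]$ is within distance $\sqrt{\psi(t)}$ of $\ell_a(t)$. At each of these times, every point is served by some index.

We shrink $I$ in rounds, and write $U$ and $T$ for the current $U(I)$ and $T(I)$. Let $b\ge1$ be the least number with $\mathrm r(U[t])^2\le2^b\psi(t)$ on $T$. Initially $b=O(\log\Delta)$, and $b$ never increases. We stop when $b$ is at most a suitable constant.

*The state of an index.* An index $a$ may acquire two *anchors* $x_a,y_a\in P$, both of which it serves at all times of $T$. The first anchor satisfies
$$\operatorname{dist}(x_a[t],U[t])>\operatorname{diam}U[t]\qquad(t\in T).\tag{3}$$
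The second is chosen from $U$ in a later round. Hence, from then on,
$$0<\operatorname{diam}\{x_a[t],y_a[t],p[t]\}\le2\|x_a[t]-y_a[t]\|\qquad(p\in U,\ t\in T).\tag{4}$$
For an index $a$ with two anchors, put
$$g_p(t)=A(x_a[t],y_a[t],p[t]),\qquad W(t)=64\,\psi(t)\,\|x_a[t]-y_a[t]\|^2 .$$
By (4) and Lemma 4.1(i), if $a$ serves $p\in U$ at $t\in T$, then $0\le g_p(t)\le W(t)$.

Such an index also has a finite set $S_a$, which initially consists of $0$ and the real parts of the zeros and poles of $W$. We call $a$ *separated* if $g_p^{S_a}(t)>11^\nu W(t)$ on $U\times T$. All these properties survive when $I$ shrinks.

Let $\eta>0$ be a constant specified below. A round is of one of two types.

*Rounds of the first type.* Suppose that there are a separated index $a$ and a time $\tau\in T$ such that at least $\eta|I|/(2k)$ pairs of $I$ have their point served by $a$ at time $\tau$. Keep only these pairs, and add $\tau$ to $S_a$. This costs $O(\log k)$.

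Each index takes part in at most $\nu$ such rounds. To see this, apply Lemma 4.3 to $g_p$, for any point $p$ that survives them.

*Rounds of the second type.* Suppose that there are no such $a$ and $\tau$. In the rest of the round, $b$ and "separated" refer to its start, and $N$ is the size of $I$ at that moment.

Call a point $p$ *busy* if, for more than $\eta N$ pairs $(p',t)\in I$, some separated index serves $p$ at time $t$. Double counting shows that at most $N/2$ pairs have a busy point. Discard these pairs.

Take a frame $Q$ of the remaining points, and cut them by Lemma 2.4 with $\delta=1/4$. Keep the piece $Z$ that occurs in the most pairs. At each time, $\operatorname{diam}Z[t]\le\frac14\operatorname{diam}Q[t]$. So either $\operatorname{diam}Q[t]=0$, or some $q\in Q$ satisfies
$$\operatorname{dist}(q[t],Z[t])\ge\tfrac38\operatorname{diam}Q[t]>\operatorname{diam}Z[t].\tag{5}$$
Keep the pairs with the most frequent of these at most $D+2$ outcomes. If the outcome is $\operatorname{diam}Q[t]=0$, then all radii are zero and we are done. Otherwise (5) holds with a fixed $q$.

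At least $N/K$ pairs remain, for a constant $K$ that does not depend on $\eta$. We set $\eta=1/(2K)$. Since $q$ is not busy, at least half of the remaining pairs have a time at which $q$ is served by an index that is not separated. At cost $O(\log k)$, we make this index $a$ the same for all pairs. We also fix, at cost at most one, whether $a$ serves some point of $Z$ at the time of the pair. There are three cases.

(a) *The index $a$ serves no point of $Z$.* All later choices of $q$ lie in $Z$, so $a$ is never selected again.

(b) *It serves a point of $Z$, and has no anchor.* Set $x_a=q$. Then (5) gives (3).

(c) *It serves a point of $Z$, and has an anchor.* If it has only one anchor, set $y_a=q$. We claim that
$$g_p(t)\le2^{b+7}W(t)\qquad\text{on }U\times T.\tag{6}$$

To prove this, fix $t$ and omit it from the notation. Let $\rho=2^{b/2}\sqrt\psi$, and let $z\in Z$ be served by $a$. The points $q,z,p$ are within distance $\rho$ of a line, and $\|p-z\|<\|q-z\|$ by (5). By Lemma 4.1(i), $p$ is within distance $8\rho$ of the line $qz$. Its projection onto that line is $z+\theta(q-z)$ with $|\theta|\le1$, which is within distance $3\sqrt\psi$ of $\ell_a$. Thus $p$, $x_a$, and $y_a$ are all within distance $11\rho$ of $\ell_a$. Now (4) and Lemma 4.1(i) give (6).

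We finish case (c) by applying Lemma 4.2 with $\beta=b+7$ and $S=S_a$, and replacing $S_a$ by $S'$. Using the line through the two anchors, part (i) of that lemma shows that the new value $b'$ of $b$ is at most $\beta'+6$. By part (iii), either we are done or $a$ is now separated. By part (ii), the cost is at most $\log|S_a|+O(1+\log(b/b'))$.

*The total cost.* A separated index stays separated until it takes part in a round of the first type. So case (c) occurs at most $\nu+1$ times for each index, and $|S_a|=O(1)$ throughout. Cases (a) and (b) occur at most once for each index. The process therefore stops after $O(k)$ rounds. Each round costs $O(\log k)$ apart from the terms $O(\log(b/b'))$, and these telescope to $O(\log\log\Delta)$. □

**Theorem 4.5.** *For $j=1$, every $\Delta$-bounded set $P$ has an $(\varepsilon,m,k)$-static clustering with $m=\varepsilon^{-D}k^{O(k)}\log^{O(1)}\Delta$.*

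*Proof.* Apply Lemma 3.2 with $R=D^2\Delta$, and cluster each of the resulting $k^{O(1)}\log\Delta$ sets separately. This is allowed because $r_{\rm opt}$ is monotone under inclusion. We may thus assume that $P$ is $(R,k)$-stable. Writing $r_{\rm opt}(t)=r_{\rm opt}(P[t],k)$, Lemma 2.2 gives
$$r_{\rm opt}(t)\le\mathrm r(P[t])\le2R\,r_{\rm opt}(t).\tag{7}$$

Let $c_1$ be a constant specified below. Call a triple of points *bad* if its radius exceeds $c_1r_{\rm opt}(t)$ at some time $t$. Let $T$ consist of one such time for each bad triple. Then $|T|\le n^3$, and $r_{\rm opt}>0$ on $T$ by (7). Put
$$\phi(t)=\sum_{x,y,z\in P}A(x[t],y[t],z[t])\Big/\sum_{x,y\in P}\|x[t]-y[t]\|^2 .$$
By Lemma 4.1(ii) and (7), $\phi$ is within a factor $\Delta^{O(1)}$ of $r_{\rm opt}^2$ on $T$. So $T$ splits into $O(\log\Delta)$ classes, on each of which some function $\psi=2^i\phi$ satisfies $r_{\rm opt}^2\le\psi\le2r_{\rm opt}^2$.

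For each class, apply Lemma 4.4 repeatedly to the pairs that are not yet covered. Since $\log|P\times T|=O(\log\Delta)$, this covers $P\times T$ by $M=k^{O(k)}\log^{O(1)}\Delta$ products $U_l\times T_l$, with $\mathrm r(U_l[t])=O(r_{\rm opt}(t))$ on $T_l$.

Partition $P$ according to membership in the sets $\operatorname{box}(U_l)$. Each box is defined by $O(1)$ linear inequalities, so there are $O(M^D)$ parts. Consider a part $Z$ and a time $t\in T$. Pick $p\in Z$ and a product $U_l\times T_l$ that contains $(p,t)$. Then $Z\subseteq\operatorname{box}(U_l)$, so $\mathrm r(Z[t])=O(r_{\rm opt}(t))$ by Lemma 2.2. The constant here does not depend on $T$, and we take it as $c_1$.

It follows that $Z$ contains no bad triple. By Lemma 4.1(ii), $\mathrm r(Z[t])\le4c_1r_{\rm opt}(t)$ for all real $t$. Finally, cut each part by Lemma 2.4 to reduce the factor to $\varepsilon$. □

## 5. Lower Bounds

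All our examples move linearly in $\mathbb R^{j+1}$. They remain valid in $\mathbb R^d$, since projecting a flat onto $\mathbb R^{j+1}$ does not increase its distance to any point of that subspace. We first show that some dependence on $\Delta$ is unavoidable. The example uses exponentially spaced points, as does [H2].

**Example 5.1.** Let $j=1$, let $B>\max(4,64c)$ be an integer, and put $p_l[t]=(B^lt,\,B^{n-l})$ for $l=1,\dots,n$. At time $B^{n-2i-1}$, after scaling the plane, $p_l$ is at $(B^{l-i},B^{i+1-l})$. Every point is within distance one of a coordinate axis, so $r_{\rm opt}\le1$ for $k\ge2$.

Consider a triple with middle index $i$. At this time its points are $(x,Y)$, $(1,B)$, and $(X,y)$, where $0<x,y\le1$, $X\ge B$, and $Y\ge B^2$. They span a parallelogram of area at least $(X-1)(Y-B)-B\ge XY/8$, and their diameter is at most $X+Y$. By Lemma 4.1(i), their radius is at least $B/64>c$.

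So every cluster has at most two points, and $n/2$ clusters are needed. The set is $B^n$-bounded, which gives $m_1(k,\Delta)=\Omega(\log\Delta)$.

The stronger bounds come from a common construction, in which every point has its own critical time.

**Definition 5.2.** A *$k$-schedule* consists of $n\ge2$ pairs of integers $(t_a,\sigma_a)$, with distinct $t_a$ and distinct $\sigma_a$, that satisfy the following condition. For each $a$ there are at most $k-1$ polynomials of degree less than $j$, such that every $b\ne a$ satisfies
$$|(t_b-t_a)f(\sigma_b)-1|\le n^{-j-4}$$
for one of these polynomials $f$.

**Lemma 5.3.** *If there is a $k$-schedule of size $n$ with entries in $[0,M]$, where $M\ge2$, then $m_j(k,\Delta)=\Omega(n)$ for some $\Delta=(nM)^{O(1)}$.*

*Proof.* Let $N=n^{j+2}$, and define
$$z_b(t)=(t_b-t)\,(1,\sigma_b,\dots,\sigma_b^{j-1}),\qquad p_b[t]=(\Lambda u_bz_b(t),\ u_b)\in\mathbb R^j\times\mathbb R .$$
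Here $\Lambda=M^{O(1)}$ is a sufficiently large integer, and the heights $u_b\in\{N+1,\dots,2N\}$ are chosen below.

At time $t_a$, a polynomial $f$ with coefficient vector $\mathbf f$ defines the hyperplane $y=\langle\mathbf f,x\rangle/\Lambda$. The vertical distance from $p_b[t_a]$ to it is $u_b|(t_b-t_a)f(\sigma_b)-1|$. Using one more hyperplane for $p_a$, we get
$$r_{\rm opt}(P[t_a],k)\le2/n^2 .\tag{8}$$

For each set $Q$ of $j+2$ indices, fix $a\in Q$ and a linear dependence $\sum_{b\in Q\setminus\{a\}}\lambda_bz_b(t_a)=0$ with $\max|\lambda_b|=1$. Let
$$E_Q=\sum_{b\in Q\setminus\{a\}}\lambda_b(1-u_a/u_b).$$
Choose the heights independently and uniformly. Fix all of them except one $u_b$ with $|\lambda_b|=1$. The $N$ possible values of $E_Q$ are then at least $1/(4N)$ apart, so $|E_Q|<1/(8N)$ has probability at most $1/N$. There are fewer than $N$ sets $Q$. Hence some choice of heights gives $|E_Q|\ge1/(8N)$ for all of them.

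We claim that the points indexed by $Q$ have radius greater than $\rho=1/(32(j+1))$ at time $t_a$. Otherwise they are within distance $\rho$ of a hyperplane with unit normal $(v,v_0)$. Subtracting $p_a[t_a]=(0,u_a)$ and dividing by $u_b$, we obtain
$$|\Lambda\langle v,z_b(t_a)\rangle+v_0(1-u_a/u_b)|\le2\rho/N\qquad(b\in Q\setminus\{a\}).\tag{9}$$
Combining these with the coefficients $\lambda_b$ gives $|v_0E_Q|\le2(j+1)\rho/N$. Hence $|v_0|\le1/2$, and so $\|v\|\ge1/2$.

On the other hand, (9) implies $|\langle v,z_b(t_a)\rangle|\le2/\Lambda$. Any $j$ of these vectors $z_b(t_a)$ form a scaled Vandermonde matrix, which is nonsingular and has integer entries of size $M^{O(1)}$. By Cramer's rule, $\|v\|\le M^{O(1)}/\Lambda<1/2$, a contradiction.

By (8), once $n^2\ge2c/\rho$, every cluster of a static clustering has at most $j+1$ points. For smaller $n$ the statement is trivial. □

For $j=1$, all these points are carried by the single shear $(x,y)\mapsto(x-\Lambda ty,\,y)$. Our first schedule places the critical times in a Cantor set.

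**Lemma 5.4.** *There is a constant $C\ge1$ such that $m_j(k,\Delta)=\Omega(B^L)$ for all $j\ge1$ and all integers $B\ge2$, $L\ge1$ with $BL\le k$ and $CL^2\log B\le\log\Delta$.*

*Proof.* Let $n=B^L$ and $G=2Bn^{j+4}$. For $a\in\{0,\dots,B-1\}^L$, put $t_a=\sigma_a=\sum_{l=1}^La_lG^{L-l}$. If $b$ first differs from $a$ in position $l$, then
$$t_b-t_a=(b_l-a_l)\,G^{L-l}(1+\theta),\qquad|\theta|\le2B/G=n^{-j-4}.$$
So the constant polynomial $1/((b_l-a_l)G^{L-l})$ works for $b$. For a fixed $a$, there are $L(B-1)\le k-1$ such constants. The entries are at most $G^L=2^{O(L^2\log B)}$, and Lemma 5.3 applies. □

When $j\ge2$ we may use linear polynomials. Then two polynomials handle a whole level of the construction, however large its branching.

**Lemma 5.5.** *There is a constant $C\ge1$ such that $m_j(k,\Delta)=\Omega(B^L)$ for all $j\ge2$ and all integers $B\ge2$, $L\ge1$ with $2L+1\le k$ and $CL^2B\log B\le\log\Delta$.*

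*Proof.* Let $n=B^L$, $G=5n^{j+4}$, and $K=G^{B+1}$. For $a\in\{1,\dots,B\}^L$, put
$$t_a=\sum_{l=1}^LK^{L-l}G^{a_l},\qquad\sigma_a=\sum_{l=1}^LK^{L-l}G^{B-a_l}.$$
These are expansions in base $K$, so the $t_a$ are distinct, and so are the $\sigma_a$.

Suppose that $b$ first differs from $a$ in position $l$. Let $\kappa=K^{L-l}$, and let $\sigma^*$ be the sum of the first $l-1$ terms of $\sigma_a$. In each of the sums, the terms after position $l$ add up to at most $2\kappa/G$. Below, $\theta$ and $\theta'$ denote numbers of absolute value at most $2/G$.

If $b_l<a_l$, then $t_b-t_a=-\kappa G^{a_l}(1+\theta)$, and the constant $-1/(\kappa G^{a_l})$ works. If $b_l>a_l$, then
$$t_b-t_a=\kappa G^{b_l}(1+\theta),\qquad\sigma_b-\sigma^*=\kappa G^{B-b_l}(1+\theta').$$
So $f(\sigma)=(\sigma-\sigma^*)/(\kappa^2G^B)$ works, with error at most $5/G=n^{-j-4}$.

Both polynomials depend only on $a$ and $l$, so $2L$ polynomials suffice for each $a$. The entries are at most $K^L=2^{O(L^2B\log B)}$, and Lemma 5.3 applies. □

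We can now combine the upper and lower bounds.

**Theorem 5.6.** *Fix $d>j\ge1$, $\mu\ge1$, $c>0$, and $0<\gamma<1/2$. For all sufficiently large $\Delta$:*

(i) *If $(\log\Delta)^{1/2+\gamma}\le k\le\Delta$, then $m_j(k,\Delta)=2^{\Theta(\sqrt{\log k\log\Delta})}$.*

(ii) *If $j\ge2$ and $3\le k\le(\log\Delta)^{1/2-\gamma}$, then $m_j(k,\Delta)=(\log\Delta)^{\Theta(k)}$.*

(iii) *If $2\le k\le\sqrt{\log\Delta}$, then $2^{\Omega(k)}\log^{\Omega(1)}\Delta\le m_1(k,\Delta)\le k^{O(k)}\log^{O(1)}\Delta$.*

*Proof.* The upper bounds are Theorems 3.3, 3.5, and 4.5, with $\varepsilon=\min(c,1)$.

For (i), apply Lemma 5.4 with
$$B=\lfloor k^{\min(\gamma,1/C)}\rfloor,\qquad L=\Big\lfloor\sqrt{\log\Delta/(C\log B)}\Big\rfloor .$$
We have $1\le L\le\sqrt{\log\Delta}\le k^{1-\gamma}$, so $BL\le k$. Also $L\log B=\Omega(\sqrt{\log k\log\Delta})$.

For (ii), apply Lemma 5.5 with $L=\lfloor(k-1)/2\rfloor$ and $B=\lfloor\log^\gamma\Delta\rfloor$.

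For (iii), apply Lemma 5.4 with $B=2$ and $L=\lfloor\min(k/2,\sqrt{(\log\Delta)/C})\rfloor=\Omega(k)$. Then take the geometric mean of this bound and the bound of Example 5.1. □

## 6. A Clustering Algorithm

Stability is a property of the coefficient vectors. So an algorithm need not examine the points at any particular time, or solve any projective clustering problem. We work in the real RAM model with the floor function.

**Theorem 6.1.** *Fix $\varepsilon$, and let $\log\Delta\le k\le\Delta$. Given a $\Delta$-bounded set of $n$ moving points, one can deterministically compute an $(\varepsilon,2^{O(\sqrt{\log k\log\Delta})},k)$-static clustering in $O(n\sqrt{\log\Delta/\log k})$ time. It is valid for all $j$ at once.*

*Proof.* Let $R$ be a large constant times $2^{\sqrt{\log k\log\Delta}}$, and let $H=\sqrt{\log\Delta/\log k}$. We split a set $U$ recursively. A singleton is output at once. Otherwise, compute a frame of $U$ in linear time, pass to frame coordinates, and bucket the points in a grid of side $1/R$ on $\operatorname{box}(U)$.

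Consider the slabs of width $C'/R$ whose normals belong to a $(1/R)$-net of the unit sphere and whose offsets are multiples of $1/R$. Only $R^{O(1)}$ of these *candidate* slabs meet the box. For a suitable constant $C'$, all grid cells that meet any given slab of width $1/R$ lie inside one candidate.

Set $Y=U$. While $Y$ is nonempty and the cells inside some candidate hold at least $|Y|/(2k)$ points of $Y$, remove these points from $Y$ and recurse on them. Finally, output $Y$ if it is nonempty.

Every subset of the final $Y$ with at least $|Y|/(2k)$ points has width greater than $1/R$ in all directions, in frame coordinates. Since $Y$ has diameter $O(1)$ in these coordinates, it is $(O(R),2k)$-stable. We cut it as in Theorem 3.3.

In frame coordinates, $\operatorname{conv}U$ contains the standard simplex. So each recursive call lowers the dimension or multiplies the volume by $O(1/R)$, and the depth of the recursion is $O(H)$. Each node makes $O(k\log\Delta)=O(k^2)$ calls. There are thus $k^{O(H)}$ nodes, which gives the stated number of clusters.

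Working with the counts of the cells, a node takes $O(|U|)+(Rk)^{O(1)}$ time. The sets on one level are disjoint, so the total is $O(nH)+2^{O(\sqrt{\log k\log\Delta})}$. If the second term exceeds $n$, we return the partition into singletons instead. □

## 7. Conclusions

Static clustering extends from balls to strips and flats, at a price that depends on the precision of the input. For large $k$, this price is $2^{\Theta(\sqrt{\log k\log\Delta})}$ for flats of every positive dimension. For small $k$, lines are provably cheaper than planes.

Two gaps remain. For lines, we do not know whether $k^{O(k)}$ in Theorem 4.5 can be replaced by $2^{O(k)}$. In the transition range $k=(\log\Delta)^{1/2\pm o(1)}$, we have not determined $\log m_j(k,\Delta)$ up to a constant factor.
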